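# Diffusion-Limited Fine-tuning: Sharp Speed Limits for Ternary Zeroth-Order Optimization in a Random-Feature Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order (ZO) fine-tuning of a ternary network moves real-valued latent weights, but the loss senses only those next to a quantization threshold. TerMeZO therefore trains a band of weights around the thresholds and freezes each weight that leaves it. We determine how much speed this can gain in a random-feature model with fixed thresholds. We let the number of weights grow and then let the perturbation scale $\epsilon$ vanish, with a latent displacement $b$ that is polynomially small but polynomially larger than $\epsilon$.

At a constant learning rate, full-parameter MeZO follows a gradient flow of order one half in time, from which the learning rate cancels. On a noisy, locally quadratic loss, it needs $\Theta(\epsilon^{-1}\delta^{-2})$ iterations to come within distance $\delta$ of the minimizer. TerMeZO, at the best fixed ratio of band width to displacement, needs $\Theta(\epsilon^{-1}\delta^{-1}\log(1/\delta))$. On a linear loss, no adaptive step-size rule for either method gains more than $(1+o(1))\sqrt{qT\ln(b/\epsilon)}$ in polynomially many iterations $T$, where $q$ is the fraction of weights flipped by a perturbation. This bound is attained, including its constant.

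## 1 Introduction

BitNet models store their weights in $\{-1,0,1\}$, which makes inference affordable on edge devices [2]. Fine-tuning costs more, because it acts on real-valued latent weights that are rounded in each forward pass. MeZO [3] replaces backpropagation with pairs of forward passes, but still stores every latent weight. TerMeZO, introduced by Sifaou et al. [1], stores only those in a band around the quantization thresholds.

The memory saved by this rule is clear, but its effect on speed is not. When $k_0$ of the $d$ latent weights are trained and dominate the parameter count, Theorem 1 of [1] bounds the averaged squared gradient of a smoothed loss by $O(\sqrt{k_0}/(\epsilon^2T))$ plus an error floor. This suggests a speed-up of $\sqrt{d/k_0}$ over MeZO. However, comparing two upper bounds reveals neither the actual gain nor how much better tuning could add.

We answer both questions in a random-feature model. The starting point is that a latent weight receives a signal only while it lies within about $\epsilon$ of its threshold. Elsewhere, its update is noise. Once the optimizer has pushed the nearby weights toward their preferred side, it must wait for that noise to bring new ones. A larger learning rate brings more weights but gives each of them less signal, and the two effects cancel.

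The main contributions, all for the model and limit of Section 3, are as follows:

- We derive the exact limiting dynamics of MeZO and TerMeZO at a constant learning rate (Theorem 1).
- On a locally quadratic example, we prove matching upper and lower bounds on the advantage of TerMeZO (Theorem 2). It is nearly quadratic in the target accuracy. At fixed accuracy it stays bounded, although the mask density tends to zero.
- On a linear loss, we prove a speed limit with a sharp constant for all adaptive step sizes and, for MeZO, all momentum rules (Theorem 3). A method without latent weights exceeds this limit by a polynomial factor.

## 2 Background and Related Work

**Zeroth-Order Optimization.** MeZO uses the simultaneous perturbation estimator of Spall [4]. Lower bounds with real-valued queries are known for convex [5] and nonconvex [6, 7] objectives, and kernel descriptions of full-precision ZO training appear in [8, 9]. These results do not involve a quantizer, which is the source of the slowdown studied here.

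**Training Quantized Models.** Besides [1], the closest work is by Shu and Zhu [10]. They prove stationarity upper bounds with a floor caused by rounding the probes, and remove that floor by probing on the grid. For first-order training, Li et al. [11] show that reducing the learning rate slows stochastic rounding without making it concentrate on minimizers. Eamaz [12] studies where straight-through training ends. We know of no earlier limiting dynamics or matching lower bound for ZO training of latent weights.

**Diffusion with Memory.** Square-root laws are classical for diffusing particles on a line [13]. In particular, a locally applied force produces a response of order $\sqrt t$ [14], which can be described by a half-order Langevin equation [15]. Our mechanism is the same physically, although the latent weights are coupled through a shared, adaptive loss difference. Volterra equations with a different origin describe high-dimensional SGD [16].

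Our proofs use the heat-conduction series of [17], Gaussian conditioning as in [18], and reflection coupling [19]. The span methods of Section 5 are modeled on those in first-order lower bounds [20].

## 3 TerMeZO in a Random-Feature Model

**Ternary Quantization.** Let $y_i$ be the signed distance of latent weight $i$ from the threshold nearest to its pretrained value. Up to an additive constant, its ternary value is $H(y_i)=\mathbf 1\{y_i>0\}$. We hold the thresholds and full-precision parameters fixed, and let each weight cross only its own threshold. The analysis in [1] similarly treats the quantizer as fixed and neglects direct transitions between $-1$ and $1$. Products and scalar functions of vectors act entrywise.

**Assumption 1 (Latent weights).** The entries of the initial vector $y_0\in\mathbb R^d$ are i.i.d. Their density $\psi$ is bounded and continuous at zero, with $\kappa=\psi(0)>0$.

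**Assumption 2 (Random features).** The loss on a minibatch $\mathcal B$ is $\ell(m;\mathcal B)$, where
$$m=A\big(H(y)-H(y_0)\big)\in\mathbb R^r .$$
Here $r$ is fixed, and $A$ has i.i.d. $\mathcal N(0,1/d)$ entries independent of $y_0$. The gradient $\nabla\ell$ is bounded and Lipschitz in $m$, uniformly in $\mathcal B$. Its second moment $S(m)=\mathbb E\|\nabla\ell(m;\mathcal B)\|^2$ is bounded away from zero.

The population loss $L=\mathbb E\,\ell$ need not be convex.

**TerMeZO.** Given a band half-width $\xi$, the mask has entry $\mu_{t,i}=1$ if $|y_{j,i}|\le\xi$ for all $j\le t$, and $0$ otherwise. Iteration $t$ draws a fresh minibatch and a fresh $z_t\sim\mathcal N(0,I_d)$. With $m_t^\pm$ the features at $y_t\pm\epsilon\mu_tz_t$, it sets
$$Y_t=\frac{\ell(m_t^+;\mathcal B_t)-\ell(m_t^-;\mathcal B_t)}{2\epsilon},\qquad y_{t+1}=y_t-c_t\mu_tz_t. \tag{1}$$
A constant learning rate $\eta$ means $c_t=\eta Y_t$. MeZO is the case $\xi=\infty$. We write $m_t$ for the features at $y_t$.

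To leading order, a perturbation at initialization flips a fraction
$$q=\kappa\epsilon\sqrt{2/\pi}$$
of all weights. Throughout, **$d\to\infty$ first and $\epsilon\to0$ second**, reflecting that there are far more weights than iterations. We fix an arbitrary $\gamma\in(0,1/2)$.

## 4 Convergence Analysis

Let $\phi_v$ be the $\mathcal N(0,v)$ density. For $\beta\in(0,\infty)$ and a standard Brownian motion $W$, define
$$K_\beta(v)=\sum_{n\in\mathbb Z}\phi_v(2n\beta),\qquad u_\beta(v)=\mathbb P\Big(\max_{[0,v]}|W|\le\beta\Big).$$
Set $K_\infty(v)=(2\pi v)^{-1/2}$ and $u_\infty=1$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and fix $\beta\in(0,\infty]$ and $\bar s>0$. Run (1) with a constant learning rate such that*
$$a:=\frac{\eta}{\sqrt2\,\epsilon}\in[\epsilon^{1-\gamma},\epsilon^{\gamma}],\qquad \xi=\beta a .$$
*Then $\max_{t\le\bar s/q}\|m_t-m(qt)\|\to0$ in probability. Here $m(s)=M(v(s))$, where $M$ and $v$ are the unique continuous solutions of*
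$$M(v)=-\sqrt\pi\int_0^vK_\beta(v-w)\frac{\nabla L(M(w))}{S(M(w))}\,dw,\qquad \frac{dv}{ds}=u_\beta(v)S(M(v)),\quad v(0)=0. \tag{2}$$

The proof is in Appendix B. We make three remarks.

- For MeZO, the limit does not depend on $\eta$. If $S\equiv\sigma^2$, it is the Caputo half-order gradient flow
$$\partial_s^{1/2}m=-\sqrt{\pi/2}\;\sigma^{-1}\nabla L(m).$$
On the loss $\ell(m)=m$, MeZO thus gains $\sqrt{2qT}$ in $T\asymp1/q$ iterations.
- The scale $a$ is the typical latent displacement. TerMeZO depends on $\eta$ and $\xi$ only through $\beta=\xi/a$. Freezing slows the clock, through $u_\beta$. It also preserves old updates, since $K_\beta(v)$ tends to $1/(2\beta)$ while $K_\infty(v)$ tends to zero.
- In the learning-rate ablation of [1], TerMeZO first records a validation loss below $0.70$ at steps 9000, 5400, and 3000 for $\eta=10^{-5}$, $10^{-4}$, and $5\cdot10^{-4}$. A fiftyfold increase in $\eta$ gives a threefold speed-up. This weak dependence is suggestive, but those runs lie outside our model.

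To compare the two methods, let $r=1$ and $\lambda\in(0,1/2]$. Let $g(m)$ be $\lambda(m-1)$ clipped to $[-1/2,1/2]$, and take
$$\ell'(m;\mathcal B)=g(m)+\mathcal B\sqrt{1-g(m)^2},\qquad \mathcal B\text{ uniform on }\{\pm1\}. \tag{3}$$
Then $S\equiv1$, and $L(m)=\lambda(m-1)^2/2$ on $[0,2]$, up to a constant.

Let $s_\beta(\delta)$ be the time at which $1-m(s)$ reaches $\delta$. This error decreases strictly (Appendix C). By Theorem 1, the number of iterations needed for $|m_t-1|\le\delta$ is therefore $(s_\beta(\delta)+o_{\mathbb P}(1))/q$.

**Theorem 2.** *The limit (2) has the following properties.*

*(a) Let $\beta=\infty$. For any loss satisfying Assumption 2, if $m(s)\to m_*$, then*
$$\limsup_{s\to\infty}\sqrt s\,\|\nabla L(m(s))\|\ge\frac{\sqrt{2S(m_*)}}{\pi}\|m_*\| .$$
*For the loss (3), $s_\infty(\delta)\sim2/(\pi\lambda\delta)^2$ as $\delta\to0$.*

*(b) For the loss (3) and $\beta<\infty$, we have $1-m(s)\asymp s^{-\theta}$ as $s\to\infty$, where $\theta\in(0,1)$ solves*
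$$\tfrac\pi2\sqrt\theta\,\tan\big(\tfrac\pi2\sqrt\theta\big)=\sqrt\pi\,\lambda\beta .$$

*(c) For the loss (3), as $\delta\to0$,*
$$\inf_{0<\beta\le\infty}s_\beta(\delta)=\Theta\!\left(\frac{\ln(1/\delta)}{\lambda^2\delta}\right).$$

Thus TerMeZO can outperform MeZO, as argued in [1]. Its exponent exceeds MeZO's $1/2$ exactly when $\sqrt\pi\lambda\beta>2.24\ldots$, and it is worse for narrower bands.

The gain is not governed by the reduced dimension. The mask density is about $2\kappa\beta a$, so $\sqrt{d/k_0}$ diverges. Yet for every fixed $\beta$, the limiting speed-up is $O(1/(\delta\ln(1/\delta)))$.

## 5 Speed-Limit Analysis

We next ask what better tuning can achieve. Given a displacement budget $a<\infty$, consider two classes of possibly randomized methods.

- **Adaptive steps.** Run (1) with any $\xi\in(0,\infty]$. Each $c_t$ is an arbitrary function of $Y_0,\dots,Y_t$, subject to $\sum_tc_t^2\le a^2$. This covers schedules, clipping, and normalization.
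- **Span methods.** Take $\xi=\infty$ and $y_t=y_0-\sum_{j<t}c_{t,j}z_j$. The coefficients are arbitrary functions of $Y_0,\dots,Y_{t-1}$, subject to $\sum_jc_{t,j}^2\le a^2$. This also covers momentum, averaging, restarts, and several perturbations per update, with $T$ counting perturbations.

The effective displacement is $b=\min\{a,\xi\}$. In particular, $a$ may be arbitrarily large when the band is finite.

**Theorem 3.** *Let Assumptions 1 and 2 hold with $r=1$ and $\ell(m)=m$. Suppose that $b\in[\epsilon^{1-\gamma},\epsilon^\gamma]$ and $T\in[\epsilon^{-\gamma},\epsilon^{-1/\gamma}]$. Uniformly over both classes,*
$$\limsup_{d\to\infty}\mathbb E\big[L(m_0)-L(m_T)\big]\le(1+o(1))\sqrt{qT\ln(b/\epsilon)} . \tag{4}$$
*For every such $a,\xi,T$, the iteration (1) with clipped $Y_t$ and a geometrically decaying learning rate attains (4) up to a factor $1-o(1)$.*

Compared with constant-rate MeZO, all this freedom saves only a factor $\frac12\ln(b/\epsilon)$ in the iterations needed for a fixed gain. The following elementary comparison shows that the obstacle is not a lack of information.

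**Proposition 4.** *For the same loss, let $\varphi\le1/2$. Any method that observes $T$ loss differences and changes at most $\varphi d$ weights has expected gain at most $\sqrt{\varphi T}$. A block local search without latent weights attains $\sqrt{\varphi T/\pi}$ as $d\to\infty$, flipping at most $\varphi d/T$ weights per evaluation.*

Take $\varphi=\kappa b$, the order of the fraction of weights within distance $b$ of a threshold, and $T\ge\varphi/q$. Block search then flips at most a fraction $q$ per evaluation. Its squared gain exceeds the square of (4) by a factor of order $(b/\epsilon)/\ln(b/\epsilon)$.

## 6 Conclusion

**Summary.** In the model studied here, ZO fine-tuning is limited by the diffusion of latent weights to their thresholds. On the loss (3), freezing improves the cost from $\delta^{-2}$ to $\delta^{-1}\log(1/\delta)$, and no fixed band ratio does better at a constant learning rate. On a linear loss, arbitrary step-size rules save only a logarithmic factor.

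**Limitations.** The results concern finitely many Gaussian features, fixed thresholds, and an iterated limit, with no explicit bound on the required $d$. They exclude displacements comparable to $\epsilon$ or to the threshold spacing. They measure progress of the deployed model, so they do not contradict the smoothed-gradient bound of [1].

**Perspectives.** The bound (4) points to two routes to faster training: increase the perturbation scale, or supply fresh weights by a mechanism other than diffusion. Testing these on BitNet models, and extending (2) to a growing number of features, are natural next steps.

## Appendix A: Preliminary Lemmas

**Notation.** Write $\langle x,x'\rangle_d=x^\top x'/d$, with norm $\|\cdot\|_d$. Let $\Phi$ be the standard normal distribution function. The difference of the two probes is
$$D_t=\mu_t\big(H(y_t+\epsilon z_t)-H(y_t-\epsilon z_t)\big).$$
Constants may depend on the fixed parameters of the statement being proved.

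**Lemma 1 (Adaptive queries).** *Suppose that a procedure, whose other inputs are independent of $A$, adaptively queries $A$ on $n\ge1$ vectors and outputs $x$. Let $e_j$ be the Gram–Schmidt orthonormalization of the queries for $\langle\cdot,\cdot\rangle_d$, with redundant queries replaced by new directions. Let $\Pi$ project onto their span.*

*Then the vectors $\omega_j=Ae_j$ are independent standard Gaussians, and $\|Ax\|/\|x\|_d$ has $L^p$ norm $O(\sqrt n)$ for each fixed $p$. If $r=1$ and $x$ is bounded, then*
$$\mathbb E[Ax]=\mathbb E\sum_j\omega_j\langle x,e_j\rangle_d,\qquad |\mathbb E[Ax]|\le\big(n\,\mathbb E\|\Pi x\|_d^2\big)^{1/2}.$$

*Proof.* By induction and rotation invariance, given the answers so far, $A$ retains its Gaussian law on the orthogonal complement of the queries. This gives the law of the $\omega_j$. It also shows that $A(x-\Pi x)$ is conditionally $\mathcal N(0,\|x-\Pi x\|_d^2I_r)$. Cauchy–Schwarz gives both bounds. ∎

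**Lemma 2 (Uniform law of large numbers; [21, Lemma 2.4]).** *Let $\Xi_i$ be i.i.d., and let $c$ range over a compact Euclidean set. Suppose that $F(\Xi,c)$ has an integrable envelope and, at each $c$, is almost surely continuous. Then $\mathbb EF(\Xi,c)$ is continuous, and $d^{-1}\sum_iF(\Xi_i,c)$ converges to it uniformly in probability.*

We apply this at fixed $\epsilon$ and $T$. The variable $\Xi_i$ consists of column $i$ of $\sqrt dA$, the offset $y_{0,i}$, and the perturbations $z_{t,i}$. The parameter includes all step sizes. Our functions are discontinuous only when a weight or probe lands exactly on a threshold or band edge. For fixed steps, this has probability zero.

We may therefore compute averages over weights from a **single weight with deterministic steps**, and then substitute the adaptive steps. We denote this one-weight expectation by $\mathsf E$, and errors that vanish in probability as $d\to\infty$ by $o_d(1)$.

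**Lemma 3 (Reflection).** *Consider a Gaussian walk with deterministic step sizes and total variance $\nu$, stopped when first outside $[-\xi,\xi]$. From the start $y$, let $\Psi(y)$ be the probability of ending positive, and $p(y)$ that of never leaving the band. For $|y|\le\xi/2$ and $h>0$,*
$$|\Psi(y+h)-\Psi(y-h)|\le2\Phi(h/\sqrt\nu)-1+2h/\xi,\qquad |p(y+h)-p(y-h)|\le2h/\xi .$$

*Proof.* Let $W$ be a Brownian motion started at $h$. Sample the two walks from $y+W$ and $y-W$ until $W$ hits zero, and both from $y+W$ afterwards. Neither leaves the band before they merge unless $W$ reaches $\xi/2$ before zero. That has probability at most $2h/\xi$. The probability of not merging by time $\nu$ is $2\Phi(h/\sqrt\nu)-1$. ∎

Let $\psi_t$ be the one-weight density of $y_t$ restricted to $\{\mu_t=1\}$. Let $p_t$ be the probability that a Gaussian walk $R$ from zero, with reversed step sizes $c_{t-1},\dots,c_0$, stays in the band.

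**Lemma 4 (Density at the threshold).** *We always have $\psi_t\le\sup\psi$. Suppose that $b=\min\{a,\xi\}\to0$ and $\epsilon/b\to0$. Uniformly over steps with $\sum_jc_j^2=O(a^2)$,*
$$\psi_t(y)=\kappa p_t+o(1)\quad\text{for }|y|\le\sqrt{\epsilon b}.$$
*Moreover, if $0\le f(z)\le\alpha(1+z^2)$, then*
$$\mathsf E\big[|D_t|f(z_t)\big]=2\kappa\epsilon p_t\,\mathsf E\big[|z|f(z)\big]+o(\alpha\epsilon). \tag{5}$$
*In particular, $\mathsf ED_t^2=2q(p_t+o(1))$.*

*Proof.* Symmetry of the Gaussian kernels gives
$$\psi_t(y)=\mathsf E\big[\psi(y+R_t)\mathbf 1\{|y+R_j|\le\xi\text{ for }0\le j\le t\}\big].$$
This proves the first bound. If $b=\xi$, the indicator forces $|y+R_t|\le b$. If $b=a$, then $R_t\to0$ in probability. In either case, continuity of $\psi$ lets us replace it by $\kappa$. Lemma 3 then replaces $y$ by zero, with error at most $|y|/\xi$.

Finally, $\mathsf E[|D_t|\mid z_t]=\int_{-\epsilon|z_t|}^{\epsilon|z_t|}\psi_t$. Splitting at $|z_t|=\sqrt{b/\epsilon}$ gives (5). ∎

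## Appendix B: Proof of Theorem 1

Put $T=\lfloor\bar s/q\rfloor$ and $V_t=\sum_{j<t}c_j^2=a^2v_t$. Write $X\prec Z$ if, for all $\iota,k>0$,
$$\limsup_{d\to\infty}\mathbb P(\|X\|>\epsilon^{-\iota}Z)=O(\epsilon^k),$$
uniformly in the indices. Polynomially many such estimates hold simultaneously. Lemma 1 gives $c_t\prec\sqrt T$, so we may restrict the steps to $[-1/\epsilon,1/\epsilon]$ and apply Lemma 2.

We use two standard inequalities for $p>2$ [22]. For independent centered vectors, Rosenthal's inequality states
$$\mathbb E\Big\|\sum_iX_i\Big\|^p\le C_p\Big[\Big(\sum_i\mathbb E\|X_i\|^2\Big)^{p/2}+\sum_i\mathbb E\|X_i\|^p\Big].$$
For martingale differences, Burkholder's inequality gives $\|\sum_jX_j\|_{L^p}^2\le C_p\sum_j\|X_j\|_{L^p}^2$. When using it, we multiply each term by the predictable indicator that the stated conditional moment bounds hold.

Let $\mathbb E_t$ condition on $A$, $y_0$, and all iterations before $t$. Suppose that $f(y,z)$ has mean zero in $z$, and that $|f|\le C_\epsilon(1+|z|)$ on the band. Rosenthal's inequality and Lemmas 2 and 4 give
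$$\big(\mathbb E_t\|A(\mu_tf(y_t,z_t))\|^p\big)^{1/p}\le C_p\Big(\int_{-\xi}^{\xi}\mathsf E f(y,z)^2\,dy\Big)^{1/2}+o_d(1), \tag{6}$$
because the sum of $p$-th moments is $O_{\mathbb P}(d^{1-p/2})$.

**Step 1: The clock.** Let $\bar x_t=\mathbb E_tH(y_t+\epsilon\mu_tz_t)$ and $\bar m_t=A(\bar x_t-H(y_0))$. By (6), $m_t^\pm-\bar m_t$ has conditional $L^p$ norm $O(\sqrt\epsilon)$. Define
$$\tilde c_t=\frac a{\sqrt2}\big\langle\nabla\ell(\bar m_t;\mathcal B_t),AD_t\big\rangle .$$
It has conditional $L^p$ norm $O(a\sqrt\epsilon)$, and Taylor's theorem gives $c_t-\tilde c_t\prec a\epsilon$. The entries of $D_t$ are conditionally independent and centered, so
$$\mathbb E_t\tilde c_t^2=\tfrac12a^2S(\bar m_t)\,\mathsf ED_t^2+o_d(1).$$
Burkholder's inequality now yields
$$\sum_{j=k}^{t-1}(c_j^2-\mathbb E_j\tilde c_j^2)\prec a^2\epsilon\sqrt{t-k}.$$

Since $\mathsf ED_t^2=O(\epsilon)$, we get $v_T=O(1)$. Also $\max_j|c_j|=o(a)$. Sampling the reversed walk from a Brownian motion, path continuity gives $p_t=u_\beta(v_t)+o(1)$ uniformly. By Lemma 4,
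$$v_t-v_k=q\sum_{j=k}^{t-1}\big(u_\beta(v_j)+o(1)\big)S(\bar m_j)+O_\prec\big(\epsilon\sqrt{t-k}\big). \tag{7}$$
In particular, $v_t-v_k\asymp\epsilon(t-k)$ whenever $t-k\ge n:=\lceil\epsilon^{-\gamma/2}\rceil$.

**Step 2: A heat-equation test function.** Set $U_0(y)=\lceil y/(2\xi)\rceil$, or $U_0=H$ if $\xi=\infty$. Let $U_\nu=U_0*\phi_\nu$. For $c^2\le\nu$,
$$U_\nu'(y)=\sum_{k\in\mathbb Z}\phi_\nu(y-2k\xi),\qquad U_\nu(\pm\xi)=H(\pm\xi),\qquad \mathsf EU_{\nu-c^2}(y-cz)=U_\nu(y).$$
Hence the remainder
$$\mathcal R_{\nu,c}(y,z)=U_{\nu-c^2}(y-cz)-U_\nu(y)+czU_\nu'(y)$$
has mean zero in $z$. For $c^2\le\nu=O(a^2)$, we claim that
$$\int_{-\xi}^{\xi}(U_\nu')^2\le C\nu^{-1/2},\qquad \int_{-\xi}^{\xi}\mathsf E\mathcal R_{\nu,c}^2\le Cc^4\nu^{-3/2}. \tag{8}$$

The first integral equals $K_\xi(2\nu)\le(4\pi\nu)^{-1/2}+1/(2\xi)$. By Parseval's identity, with sums over nonzero $k\in(\pi/\xi)\mathbb Z$, the second equals
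$$\frac1{2\xi}\sum_k\frac{e^{-\nu k^2}}{k^2}\big(e^{c^2k^2}-1-c^2k^2\big)=\int_0^{c^2}(c^2-x)\,\frac1{2\xi}\sum_kk^2e^{-(\nu-x)k^2}\,dx .$$
The normalized sum on the right is $O((\nu-x)^{-3/2})$. The inequality $\nu-x\ge\nu(c^2-x)/c^2$ then gives (8). For $\xi=\infty$, the sums become Fourier integrals and the same argument applies.

**Step 3: Telescoping.** Fix $t\le T$ and $h\in\{0,\epsilon\}$. Put $x=H(y_t)$ if $h=0$, and $x=\bar x_t$ if $h=\epsilon$. Let $V$ be the least multiple of $\epsilon^{20}$ that is at least $V_t+h^2+\epsilon^{20}$, and put $\nu_j=V-V_j$.

There are polynomially many possible values of $V$. We may thus prove estimates for a fixed $V$, for which $\nu_j$ is predictable, and take a union bound. Define
$$X_0=\mu_0U_V(y_0)+(1-\mu_0)H(y_0),\qquad X_{j+1}=X_j+\mu_j\big(U_{\nu_{j+1}}(y_{j+1})-U_{\nu_j}(y_j)\big).$$
With $Z_j=A(\mu_jz_jU_{\nu_j}'(y_j))$, we have
$$A(x-H(y_0))=A(X_0-H(y_0))+A(x-X_t)+\sum_{j<t}A\big(\mu_j\mathcal R_{\nu_j,c_j}(y_j,z_j)\big)-\sum_{j<t}c_jZ_j. \tag{9}$$
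We show that each of the first three terms is $\prec\sqrt a$.

*Initial term.* For fixed $V$, the vector $X_0-H(y_0)$ is independent of $A$ and has $\|\cdot\|_d^2=O(a)$.

*Terminal term.* Active weights contribute $O(\epsilon^{10})$ to $\|x-X_t\|_d^2$. Indeed, rounding $V$ costs this much, and $U_{\epsilon^2}(y)-\Phi(y/\epsilon)$ is smaller than every power of $\epsilon$ on the band.

Now suppose that $\xi<\infty$ and that a weight freezes at time $j\ge1$. Its error is
$$|U_{\nu_j}(y_j)-H(y_j)|\le C\,\frac{|y_j|-\xi}{\xi}\le\frac C\xi\max_{k<T}|c_kz_k| .$$
For overshoots up to $\xi/2$, the first inequality follows from $U_\nu'\le C/\xi$ on that range. For larger overshoots, use $|U_\nu(y)-y/(2\xi)-1/2|\le1/2$.

In the one-weight process, $\mu_0$ has mean $O(\xi)$ and is independent of the $z_k$. Since $\mathsf E\max_kz_k^2=O(\log T)$ and $c_k\prec a\sqrt\epsilon$, we obtain $\|x-X_t\|_d^2\prec a\epsilon$. The run makes $2T$ queries to $A$, so Lemma 1 gives $A(x-X_t)\prec\sqrt{Ta\epsilon}\asymp\sqrt a$.

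*Remainders.* Round $c_j$ toward zero on a grid of sufficiently small polynomial mesh. Since $\nu_{j+1}\ge\epsilon^{20}$, the derivative $\partial_c\mathcal R$ is at most $\epsilon^{-C}(1+|z|)$ in absolute value. By Lemma 1, rounding then changes each term by $O_\prec(\epsilon^9)$. Applying (6) and (8) at every grid point, the $j$-th term is $\prec c_j^2\nu_j^{-3/4}+\epsilon^9$. Finally,
$$\sum_{j<t}c_j^2\nu_j^{-3/4}\le\int_0^V\nu^{-3/4}d\nu=O(\sqrt a).$$

**Step 4: The drift.** By (6) and (8), $Z_j$ has conditional $L^p$ norm $O(\nu_j^{-1/4})$. The indices $j>t-n$ therefore contribute to the last sum in (9) an amount
$$\prec\sqrt n\Big(\sum_{j<t}c_j^2\nu_j^{-1/2}\Big)^{1/2}=O(\sqrt{na})=O(\epsilon^{\gamma/4}).$$

For $j\le t-n$, (7) gives $\nu_j\gtrsim a^2\epsilon(t-j)$. Replacing $c_j$ by $\tilde c_j$ costs $\prec\sum_ja\epsilon\nu_j^{-1/4}=O(\sqrt a)$. By Burkholder's inequality, replacing $\tilde c_jZ_j$ by its conditional mean costs
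$$\prec\Big(\sum_{j\le t-n}a^2\epsilon\,\big(a^2\epsilon(t-j)\big)^{-1/2}\Big)^{1/2}=O(\sqrt a).$$
Since $\mathbb E_j[D_jz_j]=2\epsilon\mu_j\phi_{\epsilon^2}(y_j)$, this mean is
$$\mathbb E_j[\tilde c_jZ_j]=\sqrt2\,a\epsilon\,\nabla L(\bar m_j)\int\psi_j\,\phi_{\epsilon^2}\,U_{\nu_j}'+o_d(1).$$

The region $|y|>\sqrt{\epsilon b}$ contributes less than any power of $\epsilon$. On its complement, Lemma 4 applies. We also have
$$\int\phi_{\epsilon^2}U_\nu'=a^{-1}K_\beta\big((\nu+\epsilon^2)/a^2\big),\qquad \sqrt2\,\kappa\epsilon=\sqrt\pi\,q.$$
Thus, with probability tending to one and uniformly in $t$, each of $m_t$ and $\bar m_t$ equals
$$-\sqrt\pi\,q\sum_{j\le t-n}K_\beta(v_t-v_j+\vartheta)\,u_\beta(v_j)\nabla L(\bar m_j)+o(1), \tag{10}$$
for some $0\le\vartheta\le3\epsilon^2/a^2=o(1)$. Here the errors sum to $o(1)$ because the kernel is $O((q(t-j))^{-1/2})$.

**Step 5: The limit.** Consider any sequence of outcomes satisfying (7) and (10) as $\epsilon\to0$, viewed as functions of $s=qt$. By (7), the clocks are asymptotically Lipschitz, with slopes bounded away from zero.

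For any $\iota>0$, the terms of (10) with $q(t-j)\le\iota$ sum to $O(\sqrt\iota)$. On the remaining terms, the kernel is uniformly continuous. Hence $\bar m_t$ is bounded and asymptotically equicontinuous, and $m_t-\bar m_t\to0$ uniformly.

By Arzelà–Ascoli, every subsequence has a further uniformly convergent subsequence. Its limit satisfies $v'=u_\beta(v)S(m)$ and
$$m(s)=-\sqrt\pi\int_0^sK_\beta\big(v(s)-v(s')\big)u_\beta(v(s'))\nabla L(m(s'))\,ds'.$$
The substitution $w=v(s')$ gives (2).

The field $\nabla L/S$ is bounded and Lipschitz, and $K_\beta$ is locally integrable. The equation for $M$ is therefore a contraction in the norm $\sup_ve^{-Cv}\|M(v)\|$ for large $C$. Separation of variables then determines $v(s)$ uniquely. All subsequential limits agree, which proves the theorem. ∎

## Appendix C: Proof of Theorem 2

*Proof of (a).* Convolve the first equation of (2) with $v^{-1/2}$. Since $v^{-1/2}*v^{-1/2}=\pi$,
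$$\int_0^{v(s)}\frac{M(w)}{\sqrt{v(s)-w}}\,dw=-\frac\pi{\sqrt2}\int_0^s\nabla L(m(s'))\,ds'.$$
If $m(s)\to m_*$, the left side is $2m_*\sqrt{S(m_*)s}+o(\sqrt s)$. This gives the first claim.

For the loss (3) and any $\beta$, put $E=1-M$. We solve the linear equation $E=1-\sqrt\pi\lambda K_\beta*E$. The solutions below lie in $(0,1]$, so by uniqueness they give the solution of (2).

For $\beta=\infty$, we have $v=s$, and the Laplace transform of the kernel is $(2p)^{-1/2}$. Inversion gives
$$E(s)=e^{\pi\lambda^2s/2}\operatorname{erfc}\big(\lambda\sqrt{\pi s/2}\big)\sim\frac{\sqrt2}{\pi\lambda\sqrt s}.$$
This function decreases strictly from $1$, which completes (a).

*Proof of (b).* Put $B=\sqrt\pi\lambda\beta$ and $\chi=\beta\sqrt{2p}$. Summing the transforms of the Gaussian terms gives $\widehat K_\beta=\coth(\chi)/\sqrt{2p}$. Thus
$$\widehat E(p)=\frac{\chi\sinh\chi}{p(\chi\sinh\chi+B\cosh\chi)}.$$
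This is the transform of the surface temperature of a convectively cooled slab [17, Chapter III]. Its inverse, the sum of the residues, is
$$E(v)=\sum_{j\ge1}\frac{2B}{B^2+B+k_j^2}\,e^{-k_j^2x/2},\qquad x=v/\beta^2, \tag{11}$$
where $k_j\in((j-1)\pi,(j-\frac12)\pi)$ solves $k_j\tan k_j=B$. The coefficients are positive, and they sum to one because $p\widehat E(p)\to1$. Hence $E$ decreases strictly from $1$.

The survival probability satisfies
$$e^{-\pi^2x/8}\le u_\beta(v)\le\tfrac4\pi e^{-\pi^2x/8}.$$
The lower bound follows by stopping the martingale $e^{\pi^2x/8}\cos(\pi W_x/2)$. The upper bound is the first term of the alternating eigenfunction series. Consequently, with absolute constants,
$$\lambda^2s=\lambda^2\int_0^v\frac{dw}{u_\beta(w)}\asymp B^2\big(e^{\pi^2x/8}-1\big). \tag{12}$$
Equations (11) and (12) prove (b), with $\theta=(2k_1/\pi)^2$.

*Proof of (c).* The partial fractions of the tangent give $B=\sum_{j\ge0}2\theta/((2j+1)^2-\theta)$. The terms with $j\ge1$ sum to at most $1/2$. Therefore
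$$\frac1\theta\ge1+\frac2B,\qquad\text{and, if }B>\tfrac12,\qquad\frac1\theta\le1+\frac2{B-1/2}.$$

For the upper bound, take $B=\ln(1/\delta)$. For $x\ge1$, (11) gives $E\le CB^{-1}e^{-\theta\pi^2x/8}$. By (12),
$$\lambda^2s_\beta(\delta)\lesssim B^2\big(C/(B\delta)\big)^{1/\theta}=O(B/\delta).$$

For the lower bound, let $x$ correspond to $E=\delta$. First suppose that $B\le\delta^{-2/3}$. Since $k_1^2\le B$, the first coefficient in (11) is at least $2/(B+2)$, which is at least $\delta^{2/3}$ for small $\delta$. Keeping only that term gives
$$\lambda^2s_\beta(\delta)\gtrsim\frac{B^2}{(B+2)\delta}\exp\Big(\frac{2\ln(1/\delta)}{3B}\Big)\gtrsim\frac{\ln(1/\delta)}\delta,$$
where the last step uses $e^y\ge y+y^2/2$.

Now suppose that $B>\delta^{-2/3}$. If $x\ge1$, (12) gives $\lambda^2s_\beta(\delta)\gtrsim\delta^{-4/3}$. If $x<1$, each term of (11) with $j\le\min\{B,x^{-1/2}\}$ is $\gtrsim1/B$. Hence $\delta\gtrsim\min\{1,1/(B\sqrt x)\}$, and so $\lambda^2s_\beta(\delta)\gtrsim B^2x\gtrsim\delta^{-2}$. Part (a) covers $\beta=\infty$. ∎

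## Appendix D: Proofs of Theorem 3 and Proposition 4

### D.1 The speed limit

Put $\Lambda=\ln(b/\epsilon)$ and $x=H(y_T)-H(y_0)$. The method observes only the $T$ numbers $AD_t$.

In the one-weight process, $D_t$ is odd in $z_t$ and does not depend on later perturbations. The $D_t$ are therefore orthogonal to each other and to $H(y_0)$. Their second moments are positive and continuous on the compact set of admissible coefficients. By Lemma 2,
$$\|\Pi x\|_d^2=\sum_{t<T}J_t+o_d(1),\qquad J_t=\frac{(\mathsf E[H(y_T)D_t])^2}{\mathsf ED_t^2}.$$
Since $\|\Pi x\|_d\le1$, Lemma 1 reduces (4) to proving
$$\sum_{t<T}J_t\le(1+o(1))\,q\Lambda \tag{13}$$
uniformly over deterministic coefficients.

For span methods, write $c_j=c_{T,j}$. In both classes, put
$$\nu_t=\sum_{t\le j<T}c_j^2,\qquad \tilde y_t=y_0-\sum_{j<t}c_j\mu_jz_j.$$
For adaptive steps, $\tilde y_t=y_t$. For span methods, Lemma 4 applies to each probe center $y_t$ with $p_t=1$.

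*Late indices.* Let $t_1\le T$ be the first index with $\nu_{t_1}\le\epsilon^2$. The variable $H(\tilde y_{t_1})$ is orthogonal to every $D_t$ with $t\ge t_1$. Bessel's inequality gives
$$\sum_{t\ge t_1}J_t\le\mathsf E\big(H(y_T)-H(\tilde y_{t_1})\big)^2=O(\epsilon).$$
The last bound uses the bounded density of active weights and Doob's inequality for the remaining displacement.

*Crossing indices.* Every index satisfies $J_t\le\mathsf ED_t^2=O(\epsilon)$. We may thus discard the at most two indices at which $\nu_t$ crosses $b^2$ or $\epsilon^2$.

*Other indices.* Each remaining index is either *early*, with $\nu_{t+1}>b^2$, or *middle*, with $\epsilon^2<\nu_{t+1}\le\nu_t\le b^2$.

For an active weight, the conditional mean of $H(y_T)$ given $y_0,z_0,\dots,z_t$ is $\Psi(\tilde y_t-c_tz_t)$, with $\Psi$ as in Lemma 3. Only its odd part in $z_t$ correlates with $D_t$. Moreover, $D_t\ne0$ implies $|y_t|\le\epsilon|z_t|$. Lemma 3 therefore gives
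$$|\mathsf E[H(y_T)D_t]|\le\mathsf E\Big[|D_t|\big(f_t(z_t)+g_t(z_t)+\mathbf 1\{|z_t|>\xi/(2\epsilon)\}\big)\Big],$$
where
$$f_t(z)=\Phi\big(|c_tz|/\sqrt{\nu_{t+1}}\big)-\tfrac12,\qquad g_t(z)=\min\{1,|c_tz|/\xi\}.$$
By Minkowski's inequality, we may bound the three contributions to $(\sum_tJ_t)^{1/2}$ separately. Cauchy–Schwarz gives, for any $f$,
$$\frac{(\mathsf E[|D_t|f])^2}{\mathsf ED_t^2}\le\mathsf E[|D_t|f^2]. \tag{14}$$
The indicator contributes less than any power of $\epsilon$, since $\xi/\epsilon\ge\epsilon^{-\gamma}$ and $T$ is polynomial.

The functions $g_t$ vanish if $\xi=\infty$. Otherwise, (14) bounds their total contribution by
$$C\epsilon\sum_t\|\psi_t\|_\infty\min\{1,c_t^2/\xi^2\}.$$
Partition time into consecutive blocks, each ending as soon as its variance reaches $\xi^2$. Within a block, the minima sum to at most $2$. The norm $\|\psi_t\|_\infty$ never increases. Across a complete block it shrinks by a factor $\sqrt{2/\pi}$ or better, because the active mass is at most $2\xi\|\psi_t\|_\infty$ and the Gaussian kernel is at most $1/(\sqrt{2\pi}\xi)$. The total is thus $O(\epsilon)$.

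Early indices occur only if $b=\xi$, and then $f_t\le g_t$. They also contribute $O(\epsilon)$.

For a middle index, put $\alpha_t=|c_t|/\sqrt{\nu_t}$. Then $f_t(z)\le C\alpha_t(1+|z|)$. Gaussian integration by parts gives $\mathsf E[|z|f_t(z)]=\alpha_t/\sqrt{2\pi}$. By (5),
$$\mathsf E[|D_t|f_t]=q\alpha_t(p_t+o(1)),\qquad \mathsf E[|D_t|f_t^2]\le C_1q\alpha_t^2(p_t+o(1)).$$
If $p_t\ge1/(4C_1)$, use the first estimate and $\mathsf ED_t^2=2q(p_t+o(1))$. Otherwise, use the second estimate and (14). In both cases, the contribution is at most $(\frac12+o(1))q\alpha_t^2$. Finally,
$$\sum_{\text{middle}}\alpha_t^2=\sum_{\text{middle}}\Big(1-\frac{\nu_{t+1}}{\nu_t}\Big)\le\sum_{\text{middle}}\ln\frac{\nu_t}{\nu_{t+1}}\le2\Lambda .$$
Since $\epsilon=o(q\Lambda)$, this proves (13).

### D.2 Attainment

Let $c_t$ be $\sigma_t$ times the value of $2\epsilon Y_t/\sqrt{2q}$ clipped to $[-\Lambda,\Lambda]$. Define the geometric sequence $\sigma_t>0$ by
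$$\sum_{j=t}^\infty\sigma_j^2=b^2\Lambda^{-4}e^{-2\Lambda t/T}.$$
Then $\sum_tc_t^2\le b^2/\Lambda^2$, so the rule is admissible.

Freezing can affect $D_t$ or $H(y_T)D_t$ only if the unstopped walk has range at least $\xi/2$, or if $\epsilon|z_t|\ge\xi/2$. These events have probability smaller than any power of $\epsilon$. We omit errors of this size below. In particular, $\mathsf ED_t^2=2q(1+o(1))$.

For the unstopped walk, put $X=\sum_{t\le j<T}c_jz_j$. Integrating over $y_t=y$ against Lebesgue measure gives
$$\begin{aligned}\int\mathsf E\big[H(y-X)\big(H(y+\epsilon z_t)-H(y-\epsilon z_t)\big)\big]dy&=\tfrac12\mathsf E\big[|X-\epsilon z_t|-|X+\epsilon z_t|\big]\\&=\frac{\sqrt{\nu_{t+1}+(c_t-\epsilon)^2}-\sqrt{\nu_{t+1}+(c_t+\epsilon)^2}}{\sqrt{2\pi}}.\end{aligned}$$
Symmetrizing in $z_t$ shows that the integrand has the sign of $-c_t$ for every $y$. Lemma 4 thus lets us replace Lebesgue measure by $\psi_t/\kappa$ with relative error $o(1)$. Concavity of the square root yields
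$$-\operatorname{sgn}(c_t)\,\mathsf E[H(y_T)D_t]\ge(1-o(1))\frac{q|c_t|}{\sqrt{\nu_t+\epsilon^2}}.$$

With the independent Gaussians of Lemma 1, we have $2\epsilon Y_t/\sqrt{2q}=(1+o(1))\omega_t+o_d(1)$, uniformly in $t$. That lemma and dominated convergence give
$$\liminf_{d\to\infty}\mathbb E[-m_T]\ge(1-o(1))\sqrt{\frac q2}\sum_{t<T}\sigma_t\,\mathbb E\frac{|\omega_t|\min\{|\omega_t|,\Lambda\}}{\big(\epsilon^2+\sum_{t\le j<T}\sigma_j^2\omega_j^2\big)^{1/2}}.$$
Apply Jensen's inequality under the probability measure weighted by the numerator. The numerator has mean $1-o(1)$, and the weighted mean of $\omega_t^2$ is at most $4$. The $t$-th summand is therefore at least
$$(1-o(1))\,\sigma_t\Big(\epsilon^2+3\sigma_t^2+\sum_{j=t}^\infty\sigma_j^2\Big)^{-1/2}.$$
For $t\le(1-3\ln\Lambda/\Lambda)T$, this equals $(1-o(1))\sqrt{2\Lambda/T}$. Summing gives $(1-o(1))\sqrt{qT\Lambda}$ and completes the proof of Theorem 3. ∎

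### D.3 Proof of Proposition 4

The output satisfies $\|\Pi x\|_d^2\le\varphi$, so Lemma 1 gives the upper bound.

For the construction, each iteration takes two unused, disjoint blocks of $\lfloor\varphi d/T\rfloor$ weights. It compares the losses obtained by flipping one block or the other, and keeps the better flip. The two loss changes are independent centered Gaussians with variance tending to $\varphi/T$. The expectation of their minimum tends to $-\sqrt{\varphi/(\pi T)}$. Summing over the $T$ iterations proves the claim. ∎
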